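# A SHORT PROOF OF THE GEORGIEV-GREBLICKI CONSISTENCY THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded function $g$ on $[0,1]$ is observed at fixed points, with independent centered errors of uniformly bounded variance, and is estimated by a weighted sum of the observations. Georgiev and Greblicki (1986) gave conditions on the weights for mean square consistency at interior continuity points of $g$ and, when the errors are uniformly bounded, for complete consistency. We prove both theorems under their original hypotheses. Bernstein's inequality, on which the second theorem rested, is replaced by the limit $\log(1+u)/u\to1$ and Markov's inequality for a product with mean one. No second order estimate and no optimization is needed. The conditions on the weights are then checked briefly for three standard estimates, under regularity assumptions on the kernel, bandwidth and design.

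*AMS Subject Classifications:* Primary 62G05; Secondary 60F15.

*Key words and phrases:* Fixed design regression; Weighted sums; Mean square consistency; Complete convergence; Kernel estimate.

## 1. Introduction

Consider the regression model

$$Y_i=g(x_i)+\zeta_i,\quad i=1,\dots,n,$$

in which $g$ is a bounded function on $[0,1]$ and the design $0<x_1<\dots<x_n\le1$ is nonrandom and may change with $n$. The errors are independent, with $E\zeta_i=0$ and $E\zeta_i^2\le\sigma^2$. Given nonrandom weights $w_{ni}(x)$ of either sign, put

$$g_n(x)=\sum_{i=1}^nY_iw_{ni}(x).\tag{1.1}$$

Three familiar choices are built from a kernel $K$ and bandwidths $h_n>0$. Priestley and Chao (1972) take

$$\hat w_{ni}(x)=\frac{x_{i+1}-x_i}{h_n}K\Big(\frac{x-x_i}{h_n}\Big),\quad i<n,\qquad \hat w_{nn}(x)=0,\tag{1.2}$$

while Gasser and Müller (1979) and Cheng and Lin (1981) use

$$\bar w_{ni}(x)=\frac1{h_n}\int_{x_i}^{x_{i+1}}K\Big(\frac{x-y}{h_n}\Big)dy,\quad i<n,\qquad \bar w_{nn}(x)=0.\tag{1.3}$$

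The kernel estimate of Nadaraya (1964) and Watson (1964) has, with $0/0=0$,

$$\tilde w_{ni}(x)=K\Big(\frac{x-x_i}{h_n}\Big)\Big/\sum_{j=1}^nK\Big(\frac{x-x_j}{h_n}\Big).\tag{1.4}$$

The main result of Georgiev and Greblicki (1986) is a pair of theorems on mean square and complete consistency of (1.1) with general weights. For later developments see Müller (1987), Georgiev (1988) and the references in Shi, Chen and Zhou (2013).

The one substantial step in the original proof is an exponential tail bound for $\sum_i w_{ni}(x)\zeta_i$, obtained by citing Bernstein's inequality; see Bennett (1962). The inequality of Hoeffding (1963) would also serve. Written out in full, either route bounds each moment generating function to second order, bounds the sum of squared weights, and tunes a parameter in Markov's inequality. Other proofs of such inequalities are given by Mulzer (2018) and Kuszmaul (2025).

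Two earlier arguments are closest to ours, and we take one idea from each. Hanson and Koopmans (1965) saw that first order information suffices when $\sum_i|w_{ni}(x)|$ is bounded. They obtained a tail bound of the required kind by assuming that, for each $\beta>0$, one has $Ee^{s\zeta_i}\le e^{\beta|s|}$ for all $i$ and all sufficiently small $|s|$. For bounded errors this assumption must still be verified. Shafer and Vovk (2001, Chapter 3) proved the strong law for bounded variables with equal weights by using a product $\prod_i(1+u_i)$, of the type known in analysis as a Riesz product. They combined it with the second order inequality $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

When the two ideas are used together, each removes a step from the other. The product has mean exactly one, so there is no condition on moment generating functions to verify. The product is needed only to first order, so the definition of a derivative replaces the second order inequality. This combination is the simplification offered here. The theorems and the separate ideas are not new, and our treatment of bias and variance only condenses the usual one, whose bias part goes back to Toeplitz (1911).

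Section 2 contains the whole proof. Sections 3 and 4 and the Appendix only apply the theorems to (1.2)–(1.4).

Throughout, $C(g)$ is the set of continuity points of $g$ in $(0,1)$. A sequence $Z_n$ converges completely to $z$ if $\sum_nP\{|Z_n-z|\ge t\}<\infty$ for every $t>0$. For a fixed $x$ we write

$$w_i=w_{ni}(x),\qquad m_n=\max_i|w_i|,\qquad b_n=\sum_{i=1}^nw_ig(x_i)-g(x),\qquad S_n=\sum_{i=1}^nw_i\zeta_i,$$

so that $g_n(x)-g(x)=b_n+S_n$.

## 2. General consistency theorems

The following are Theorems 1 and 2 of Georgiev and Greblicki (1986).

**Theorem 1.** *Let $x\in C(g)$. Suppose that*

$$\sum_{i=1}^n|w_{ni}(x)|\le d<\infty\quad\text{for all }n,\tag{2.1}$$

*and that, as $n\to\infty$,*

$$\sum_{i=1}^nw_{ni}(x)\to1,\tag{2.2}$$

$$\sum_{i=1}^n|w_{ni}(x)|I_{\{|x-x_i|>\varepsilon\}}\to0\quad\text{for every }\varepsilon>0,\tag{2.3}$$

$$\sum_{i=1}^nw_{ni}^2(x)\to0.\tag{2.4}$$

*Then $E[g_n(x)-g(x)]^2\to0$.*

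**Proof of Theorem 1.** Given $\eta>0$, continuity at $x$ provides $\varepsilon>0$ such that

$$|g(y)-g(x)|\le\eta+2\sup|g|\,I_{\{|x-y|>\varepsilon\}},\quad y\in[0,1].$$

By (2.1) and (2.3), $\limsup_n\sum_i|w_i||g(x_i)-g(x)|\le\eta d$. Since $\eta$ is arbitrary, (2.2) gives $b_n\to0$. By independence and (2.4),

$$E(b_n+S_n)^2\le b_n^2+\sigma^2\sum_{i=1}^nw_i^2\to0.\qquad\square$$

**Theorem 2.** *Let $x\in C(g)$ and let (2.1)–(2.3) hold. Suppose that, for some constant $\gamma>0$,*

$$|\zeta_i|\le\gamma\quad\text{almost surely, for all }i,\tag{2.5}$$

*and that*

$$\sum_{n=1}^\infty\exp\Big(-\frac{\alpha}{\max_i|w_{ni}(x)|}\Big)<\infty\quad\text{for every }\alpha>0.\tag{2.6}$$

*Then $g_n(x)\to g(x)$ completely.*

**Remark 1.** By (2.1) and (2.2), $d\ge1$ and $m_n>0$ for all large $n$. Any term of (2.6) with $m_n=0$ is read as zero.

**Proof of Theorem 2.** Fix $t>0$. Since $\log(1+u)/u\to1$ as $u\to0$, there is $c\in(0,1)$, not depending on $n$, such that

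$$\log(1+u)\ge u-\frac{t}{\gamma d}|u|\quad\text{for }|u|\le c.\tag{2.7}$$

Put $\lambda=c/(\gamma m_n)$ and $u_i=\lambda w_i\zeta_i$. Almost surely $|u_i|\le c$ and $\sum_i|u_i|\le\lambda\gamma d$, so summing (2.7) over $i$ gives

$$\prod_{i=1}^n(1+u_i)\ge e^{\lambda(S_n-t)}.$$

The factors are independent with mean one, so the product has mean one. Markov's inequality yields $P\{S_n\ge2t\}\le e^{-\lambda t}$, and the same argument applies to $-S_n$.

The preceding proof obtained $b_n\to0$ from (2.1)–(2.3) alone. Hence, for all large $n$,

$$P\{|g_n(x)-g(x)|\ge3t\}\le P\{|S_n|\ge2t\}\le2\exp\Big(-\frac{ct}{\gamma m_n}\Big),$$

which is summable by (2.6). $\square$

**Remark 2.** The proof does not need a value of $c$, but one is readily given. Since $\log(1+u)\ge u/(1+u)=u-u^2/(1+u)$ for $u>-1$, we may take $c=t/(\gamma d+t)$. With $s=2t$ this gives

$$P\{|S_n|\ge s\}\le2\exp\Big(-\frac{s^2}{2\gamma(2\gamma d+s)m_n}\Big).$$

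Georgiev and Greblicki obtain from Bernstein's inequality the same bound with $\gamma d+s/3$ in place of $2\gamma d+s$. The two exponents differ by a factor of at most three, which has no effect under (2.6).

**Remark 3.** The proof of Theorem 2 uses independence only to get $E\prod_i(1+u_i)=1$. It therefore remains valid when independence is weakened to $E\prod_{i\in A}\zeta_i=0$ for every nonempty finite set $A$, as holds for bounded martingale differences. Exponential bounds for such sequences are known; see Azuma (1967) and Karagulyan (2020).

## 3. Priestley-Chao and Gasser-Müller estimates

From now on $K$ is an almost everywhere continuous probability density with $K\le H$, where $H$ is bounded, even, integrable and nonincreasing on $[0,\infty)$. With $x_0=0$ and $x_{n+1}=1$, we assume for some constant $\Delta$ that

$$\max_{0\le i\le n}(x_{i+1}-x_i)\le\Delta/n,\tag{3.1}$$

$$h_n\to0\quad\text{and}\quad nh_n\to\infty.\tag{3.2}$$

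The last gap is included in (3.1) so that the design fills $[0,1]$, a requirement that is implicit in Georgiev and Greblicki (1986). One lemma, proved in the Appendix, serves both estimates.

**Lemma 1.** *Let $K$ be as above, let (3.1) and (3.2) hold, and let $0<x<1$. Then the weights (1.2) and (1.3) satisfy (2.1)–(2.3), and $m_n\le\Delta H(0)/(nh_n)$.*

**Theorem 3.** *Under the conditions of Lemma 1, estimate (1.1) with weights (1.2) or (1.3) converges in mean square to $g(x)$ at each $x\in C(g)$. It converges completely if, in addition, (2.5) holds and*

$$\sum_{n=1}^\infty e^{-\alpha nh_n}<\infty\quad\text{for every }\alpha>0.\tag{3.3}$$

**Proof of Theorem 3.** By Lemma 1, $\sum_iw_i^2\le dm_n\to0$, and (3.3) implies (2.6). Apply Theorems 1 and 2. $\square$

## 4. Kernel estimate

For (1.4), Georgiev and Greblicki also require $K$ to be bounded away from zero near the origin. Comparison with (1.2) makes this unnecessary.

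**Theorem 4.** *Both assertions of Theorem 3 hold, under the same conditions, for the weights (1.4).*

**Proof.** By (3.1) and Lemma 1, for large $n$,

$$\sum_{j=1}^nK\Big(\frac{x-x_j}{h_n}\Big)\ge\frac{nh_n}{\Delta}\sum_{j=1}^n\hat w_{nj}(x)\ge\frac{nh_n}{2\Delta}.$$

The weights (1.4) are then nonnegative, sum to one, and are at most $2\Delta H(0)/(nh_n)$. The sum in (2.3) is at most $2\Delta H(\varepsilon/h_n)/h_n$. This tends to zero because $uH(u)\le2\int_{u/2}^uH(y)dy\to0$ as $u\to\infty$. Conclude as for Theorem 3. $\square$

The nearest neighbor versions studied by Georgiev and Greblicki use as bandwidth the distance $r_n$ from $x$ to the $k_n$-th nearest design point.

**Corollary 1.** *Let $K$ be as in Section 3, let (3.1) hold, and let $x_{i+1}-x_i\ge\delta/n$ for $1\le i<n$ and a constant $\delta>0$. If $k_n\to\infty$ and $k_n/n\to0$, then the three estimates with $h_n=r_n$ converge in mean square to $g(x)$ at each $x\in C(g)$. They converge completely if, in addition, (2.5) holds and $\sum_ne^{-\alpha k_n}<\infty$ for every $\alpha>0$.*

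**Proof.** For fixed $x$ the sequence $r_n$ is nonrandom. The two bounds on the gaps give $(k_n-1)\delta/2\le nr_n\le k_n\Delta$ for large $n$. Thus $h_n=r_n$ satisfies (3.2) and, in the second case, (3.3). $\square$

**Remark 4.** Theorem 10 of Georgiev and Greblicki (1986), on (1.4) with $h_n=r_n$, is stated without the lower bound on the gaps, but some further condition is needed. Take $g\equiv1$, $x=1/2$, $K=I_{[-1/2,1/2]}$ and $k_n=\lfloor\sqrt n\rfloor$. Place $k_n$ points in $[x+1/n,\,x+3/(2n)]$ and spread the others evenly over $[0,x-2/n]\cup[x+2/n,1]$. Then (3.1) holds, yet $|x-x_i|/r_n\ge2/3$ for all $i$, so the estimate is zero. Theorems 1 and 2 are not affected.

## Appendix

**Proof of Lemma 1.** Let $v_i=(x-x_i)/h_n$, and let $J_i=(v_{i+1},v_i]$ for $1\le i<n$. These intervals have length at most $\Delta/(nh_n)\to0$. Their union $(v_n,v_1]$ eventually contains any given bounded set, because $x_1\to0$, $x_n\to1$ and $h_n\to0$.

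Define $K_n$ to be zero off this union. On $J_i$ let $K_n=K(v_i)$ in the case (1.2), and $K_n=K$ in the case (1.3). In both cases

$$w_i=\int_{J_i}K_n(u)\,du,\quad i<n,$$

which gives the bound on $m_n$.

We have $K_n\to K$ at every continuity point of $K$. For large $n$, also $0\le K_n\le G$, where $G(u)=H(\max\{|u|-1,0\})$ is integrable. Dominated convergence gives (2.2), and (2.1) follows since the weights are nonnegative. Finally, for large $n$ the sum in (2.3) is at most $\int_{|u|>\varepsilon/h_n-1}G(u)\,du$, which tends to zero. $\square$
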